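\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eig}{\mathcal{E}}
\newcommand{\SH}{\mathcal{SH}}
\newcommand{\ged}{\mathrm{GED}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\pomega}{\mathcal{P}_\Omega}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{Tr}

\title{Signed Dual Certificates and Order-Optimal Guarantees\\ for the Schur-Horn Relaxation of Graph Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schur-Horn relaxation is a semidefinite program that bounds the edit distance between two graphs from below. Candogan and Chandrasekaran gave conditions under which it is exact. For a vertex-transitive graph on $n$ vertices with few eigenvalues, they allow on the order of $n/\kappa$ edits per vertex, where $\kappa$ is the second-largest multiplicity. We prove a strictly more general theorem, in which eigenspaces may enter the dual certificate with negative weights. It shows that the relaxation is exact for every strongly regular graph with parameters $(n,k,\lambda,\mu)$ under fewer than $|\lambda-\mu|/18$ edits per vertex. The guarantee rises from a constant to order $n^{1/2}$ for a family of Latin square graphs, and from $n^{1/4}$ to $n^{1/2}$ for the quadrangles $GQ(q,q^2)$. Matching obstructions determine the number of tolerable edits up to absolute constants for large classes of partial geometries and of Grassmann, Hamming and Johnson graphs. We also treat random edits, of which Paley and triangular graphs tolerate on the order of $n/\log n$ per vertex.
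\end{abstract}

\section{Introduction}

Comparing two networks is a basic task in chemistry, biology and pattern recognition. A standard measure is the \emph{graph edit distance} \cite{SF}. For unlabeled graphs $\G,\G'$ on $n$ vertices, $\ged(\G,\G')$ is the least number of edge insertions and deletions that turn $\G$ into a graph isomorphic to $\G'$. Computing it is NP-hard. Any sequence of edits gives an upper bound, but certifying that a sequence is shortest requires a lower bound.

Candogan and Chandrasekaran \cite{CC} obtained such lower bounds from convex relaxations. Their main theorem concerns a relaxation that retains only the spectrum of $\G$, which they had used earlier for planted subgraphs \cite{CCplanted}. If $\G$ is vertex-transitive with $m$ distinct eigenvalues and second-largest multiplicity $\kappa$, the theorem gives exactness for up to $c(m)\,n/\kappa$ edits per vertex. This is the ratio of dimension to rank that also governs deterministic sparse plus low-rank decomposition \cite{CJSC,HKZ}. We know of no later improvement of their theorem. They observed that it has the optimal order for triangular graphs, and asked whether a sharper analysis would give order-optimal bounds for other families. This paper provides one.

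\subsection{The Schur-Horn Relaxation}

Let $A,A'$ be adjacency matrices of $\G,\G'$. The \emph{Schur-Horn orbitope} $\SH(\G)$ is the convex hull of the symmetric matrices with the same spectrum as $A$. Equivalently, it is the set of symmetric matrices whose spectrum is majorized by that of $A$ \cite{SSS}. It contains every relabeling of $A$, so
\begin{equation}\tag{$P$}\label{P}
\ged_{LB}(\G,\G')=\min_{X,E}\ \tfrac12\|E\|_1\quad\text{s.t.}\quad X+E=A',\quad X\in\SH(\G)
\end{equation}
is at most $\ged(\G,\G')$.

\begin{definition}
The program \eqref{P} \emph{recovers} a symmetric matrix $E^*$ if $(A,E^*)$ is its unique optimal solution when $A'=A+E^*$. We call $E^*$ an \emph{edit matrix} if $A+E^*$ is an adjacency matrix, and \emph{$d$-sparse} if each row has at most $d$ nonzero entries. The \emph{tolerance} $\tau(\G)$ is the largest $d\le n-1$ such that \eqref{P} recovers every $d$-sparse edit matrix.
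\end{definition}

If an edit matrix $E^*$ is recovered, then $\frac12\|E^*\|_1=\ged_{LB}\le\ged\le\frac12\|E^*\|_1$. The relaxation then returns both the edit distance and an optimal set of edits.

\subsection{Our Contributions}

The certificate of \cite{CC} is built from a map $W\mapsto\sum_i\alpha_iP_iWP_i$, where the $P_i$ project onto the eigenspaces of $A$ and $\alpha_i\in[0,1]$. This map has to be entrywise close to the identity on sparse matrices. Our starting point is that the weights should have both signs. If $P+P'=I$, then
\[
PWP=W-P'W-WP'+P'WP',\qquad PWP-P'WP'=W-P'W-WP'.
\]
The term $P'WP'$ causes the bound $n/\kappa$, and the negative weight cancels it. What remains is controlled by the off-diagonal entries of $P'$, which can be far smaller than $\kappa/n$. They play the role that mutual coherence plays for sparse vectors \cite{DE}.

In Section \ref{SecMain} we extend the main theorem of \cite{CC} to real weights (Theorem \ref{ThmGeneral}), and we use the cancellation to obtain an explicit condition for arbitrary graphs (Theorem \ref{ThmExplicit}). The condition needs no symmetry and its constants do not depend on $m$. For strongly regular graphs it gives $\tau\ge|\lambda-\mu|/18-1$. Theorem \ref{ThmRandom} treats random edits, which \cite{CC} studied only numerically.

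In Section \ref{SecLimits} we show that nonnegative weights cannot give these results, and we construct edits that are not recovered. Section \ref{SecFamilies} combines the two directions to obtain Table \ref{Table}. The proofs are in Section \ref{SecProofs}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Family & Order of $n/\kappa$ & $\tau+1$\\ \hline
Latin square graphs, $\lfloor q/4\rfloor$ parallel classes, $n=q^2$ & $1$ & $\Theta(n^{1/2})$\\
$GQ(q^2,q)$ & $n^{1/5}$ & $\Theta(n^{2/5})$\\
$GQ(q,q^2)$ & $n^{1/4}$ & $\Omega(n^{1/2})$\\
Grassmann $J_q(N,\ell)$, $N\ge2\ell^2$ & $q^{N-2\ell+1}$ & $\Theta(q^{N-\ell})$\\
Hamming $H(\ell,q)$, $q\ge\ell^3$ & $q/\ell$ & $\Theta(q)$\\
Johnson $J(N,\ell)$, $N\ge2\ell^3$ & $N/\ell$ & $\Theta(N)$\\ \hline
\end{tabular}
\caption{On these families the main theorem of \cite{CC} certifies only $O(n/\kappa)$ edits per vertex, for any choice of its parameters. All implied constants are absolute, and $\ell\ge2$.}\label{Table}
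\end{table}

\paragraph{Notation}
The distinct eigenvalues of $A$ are $\theta_1>\dots>\theta_m$, where $m\ge2$. The eigenspaces are $\eig_i$ and the projections onto them are $P_i$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_2$ is the Euclidean or operator norm. A symmetric $d$-sparse matrix satisfies $\|W\|_2\le d\|W\|_\infty$. We write $J$ for the all-ones matrix, $\be_u$ for a standard basis vector and $\one_C$ for an indicator vector. A graph is \emph{walk-regular} if every $P_i$ has a constant diagonal $p_i=\dim(\eig_i)/n$, in which case $\|P_i\|_\infty=p_i$. Vertex-transitive and distance-regular graphs are walk-regular. Strongly regular graphs are assumed connected and not complete. For the spectra of named graphs see \cite{BCN,BH}.

\section{Theoretical Guarantees with Signed Weights}\label{SecResults}

All our guarantees rest on the following form of the optimality conditions of \cite{CC}.

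\begin{lemma}\label{LemOpt}
Let $E^*$ be symmetric with support $\Omega$. Suppose that a symmetric matrix $Q$ satisfies:
\begin{enumerate}
\item $Q=\sign(E^*)$ on $\Omega$, and $\|Q\|_\infty\le1$;
\item $Q$ commutes with $A$, and $\lambda_{\min}(Q|_{\eig_i})>\lambda_{\max}(Q|_{\eig_{i+1}})$ for all $i<m$.
\end{enumerate}
Then \eqref{P} recovers $E^*$.
\end{lemma}
\begin{proof}
If $M=\sum_i\theta_i\tilde P_i$ has the same spectrum as $A$, then
\[
\langle Q,M\rangle=\theta_m\tr Q+\sum_{i<m}(\theta_i-\theta_{i+1})\langle Q,\tilde P_1+\dots+\tilde P_i\rangle .
\]
By Ky Fan's principle and condition 2, $P_1+\dots+P_i$ is the unique maximizer of $\langle Q,\cdot\rangle$ among projections of its rank. Hence $A$ is the unique maximizer over $\SH(\G)$. For any other $X\in\SH(\G)$, condition 1 gives $\|A+E^*-X\|_1\ge\langle Q,E^*\rangle+\langle Q,A-X\rangle>\|E^*\|_1$.
\end{proof}

\subsection{Main Results}\label{SecMain}

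We use the two parameters of \cite{CC}, with no restriction on the weights.

\begin{definition}
For $\alpha\in\R^m$ let $\Psi_\alpha(W)=\sum_i\alpha_iP_iWP_i$. Let $\xi(\alpha,d)$ be the smallest number such that $\|W-\Psi_\alpha(W)\|_\infty\le\xi(\alpha,d)\|W\|_\infty$ for all symmetric $d$-sparse $W$. For $\gamma\in\R^m$ let $\rho(\gamma)=\|\sum_i\gamma_iP_i\|_\infty$.
\end{definition}

\begin{theorem}\label{ThmGeneral}
Let $\G$ be a graph and $d$ a positive integer. Suppose that some $\alpha,\gamma\in\R^m$ satisfy:
\begin{enumerate}
\item $2\xi(\alpha,d)+\rho(\gamma)<1$;
\item $\dfrac{(|\alpha_i|+|\alpha_{i+1}|)(1+\rho(\gamma))\,d}{1-\xi(\alpha,d)}<\gamma_i-\gamma_{i+1}$ for all $i<m$.
\end{enumerate}
Then \eqref{P} recovers every symmetric $d$-sparse matrix.
\end{theorem}

The case $\alpha\in[0,1]^m$ is \cite[Theorem 3]{CC}, after the harmless substitution $\gamma\to-\gamma$, and the proof given there adapts directly. The gain comes from what the new range of $\alpha$ contains. Our main result uses weights of opposite signs on two eigenspaces.

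\begin{theorem}\label{ThmExplicit}
Let $P,P'$ be the projections onto two distinct eigenspaces of a graph $\G$, and let $0<\delta\le1$. Put $V=P-P'-\delta I$ and $H=I-P-P'$, and set
\[
\nu=\|V\|_\infty,\qquad \omega=\max_u\|V\be_u\|_2,\qquad \eta=\max_uH_{uu}.
\]
If $d\,(4\nu+6\eta+2\omega\sqrt\eta)<\delta$, then \eqref{P} recovers every symmetric $d$-sparse matrix.
\end{theorem}

For a walk-regular graph, $\delta$ can be chosen so that $V$ has zero diagonal.

\begin{corollary}\label{CorWalk}
Let $\G$ be walk-regular of degree $k$. Let $\theta,\theta'$ be eigenvalues with multiplicities $f>f'$ and projections $P,P'$. Put $p=1-f/n$, $\eta=1-(f+f')/n$ and $\nu'=\max_{u\ne v}|P'_{uv}|$. Then \eqref{P} recovers every symmetric $d$-sparse matrix provided
\[
d\,(8\nu'+14\sqrt{p\eta})<\frac{f-f'}{n}.
\]
Moreover, $\nu'\le\min\{f'/n,\ (1+2k\eta)/|\theta-\theta'|\}$.
\end{corollary}

Even the crude bounds $\nu',\eta\le p$ and $(f-f')/n\ge1-2p$ show that $1\le d\le 1/(25p)$ suffices. When $f$ is the largest multiplicity we have $p\le(m-1)\kappa/n$, so this contains \cite[Corollary 4]{CC} with $c(m)=1/(25(m-1))$. For three eigenvalues the condition takes a very simple form.

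\begin{corollary}\label{CorSRG}
Let $\G$ be strongly regular with parameters $(n,k,\lambda,\mu)$. Then \eqref{P} recovers every symmetric $d$-sparse matrix provided $d<|\lambda-\mu|/18$.
\end{corollary}

These results need one eigenspace to be appreciably larger than the others. For random edits this is unnecessary.

\begin{theorem}\label{ThmRandom}
There are absolute constants $c,C>0$ with the following property. Let $\G$ be walk-regular and let $\nu_0=\max_i\max_{u\ne v}|(P_i)_{uv}|$. Edit each pair of vertices independently with probability $\pi$, where
\[
\pi n+\log n\le\frac{c\,\min\{n,\nu_0^{-2}\}}{m^6\log n}.
\]
Then \eqref{P} recovers the edit matrix with probability at least $1-C/n$. For a strongly regular graph, $\nu_0^{-2}\ge(\theta_2-\theta_3)^2$.
\end{theorem}

The quantity $(\theta_2-\theta_3)^2$ has order $n$ for Paley graphs, triangular graphs, Latin square graphs and $GQ(q,q^2)$. All of them therefore tolerate on the order of $n/\log n$ random edits per vertex.

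\subsection{Limits of the Certificates and of the Relaxation}\label{SecLimits}

The bound $n/\kappa$ is a limit of the main theorem of \cite{CC} itself, and not only of its corollary.

\begin{proposition}\label{PropPositive}
Let $\G$ be distance-regular with second-largest multiplicity $\kappa$. Let $k_0$ be the smallest size of a nonempty sphere of positive radius around a vertex. If $\alpha\ge0$ and $\xi(\alpha,d)<1/2$, then $\min\{d,k_0\}<2n/\kappa$.
\end{proposition}

In Table \ref{Table} the order of $k_0$ is at least that of the last column, so the improvements there require negative weights. We next give three obstructions to recovery by any argument.

\begin{proposition}\label{PropFail}
\begin{enumerate}
\item[(a)] If $\G'$ is obtained by deleting all edges of a nonempty cut, then $\ged_{LB}(\G,\G')=0<\ged(\G,\G')$.
\item[(b)] Let $Z\succeq0$ have trace one and range contained in $\eig_m$. Let $C$ be a vertex set with $P_m\one_C=0$ and $|C|>\|Z\|_1+2$. Then $E^*=\mathrm{diag}(\one_C)-\one_C\one_C^T$ is not recovered. If $C$ is a clique, deleting its edges gives $\ged_{LB}<\ged$.
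\item[(c)] Let $x,y\perp\one$ be eigenvectors of $A$ whose eigenvalues differ by more than one. Then $\tau(\G)<|\mathrm{supp}(x)\cup\mathrm{supp}(y)|$.
\end{enumerate}
\end{proposition}

In Corollary \ref{CorSRG} we have $|\lambda-\mu|=|\theta_2+\theta_3|$. One might hope to replace this by the gap $\theta_2-\theta_3$, but that is impossible.

\begin{proposition}\label{PropHadamard}
For every $n=4^{j+1}$ with $j\ge1$, there is a strongly regular graph on $n$ vertices with $\lambda=\mu$, $\theta_2-\theta_3=\sqrt n$ and $\tau\le1$.
\end{proposition}

\subsection{Consequences for Graph Families}\label{SecFamilies}

\paragraph{Partial Geometries}
In a partial geometry $pg(s,t,a)$ with $t\ge1$ and $a\le s$, lines have $s+1$ points and points lie on $t+1$ lines. A point off a line is collinear with $a\le t+1$ of its points. The collinearity graph is strongly regular, with $\theta_3=-t-1$ and $\lambda-\mu=s-t-a-1$. Since $A+(t+1)I=\sum_L\one_L\one_L^T$, every line $L$ satisfies $P_3\one_L=0$.

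Let $Z=P_3/\tr P_3$. Row $u$ of $nZ$ equals $1$ at $u$. It is constant on the neighbors of $u$, where it sums to $-t-1$. It is also constant on the remaining vertices, where it sums to $t$. Thus $\|Z\|_1=2t+2$. Corollary \ref{CorSRG} and Proposition \ref{PropFail}(b), applied to one line, give
\[
s/54-1\le\tau<s\qquad\text{whenever }s\ge3t+3 .
\]
\begin{itemize}
\item Taking $t+1=\lfloor q/4\rfloor$ parallel classes of an affine plane of order $q\ge8$ gives a Latin square graph with $n=q^2$, $s=q-1$ and $\kappa=(t+1)(q-1)$. Here $n/\kappa$ is bounded, while $\tau+1=\Theta(n^{1/2})$.
\item A generalized quadrangle $GQ(s,t)$ is the case $a=1$. For $GQ(q^2,q)$ we have $n=\Theta(q^5)$, $\kappa=\Theta(q^4)$ and $\tau+1=\Theta(q^2)$.
\item For $GQ(q,q^2)$ we have $n=\Theta(q^4)$ and $\kappa=\Theta(q^3)$. Corollary \ref{CorSRG} allows $d<(q^2-q+2)/18$. There are $(q^2+1)(q^3+1)$ lines and each meets $q^3+q^2$ others, so for $q\ge3$ a greedy choice finds $2q$ disjoint lines. Proposition \ref{PropFail}(b) applies to their union, which has $2q^2+2q$ points. Hence the order $q^2$ is optimal for the conclusion of Corollary \ref{CorSRG}. The offending matrix is not an edit matrix, so this does not bound $\tau$ from above.
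\end{itemize}

For the next families, let $\ell\ge2$, let $\theta$ and $\theta'$ be the smallest and second-smallest eigenvalues, and put $g=\theta'-\theta$. Corollary \ref{CorWalk} gives
\begin{equation}\label{EqGap}
p\le\tfrac14,\quad k\eta\le2,\quad\sqrt{p\eta}\le2/g\qquad\Longrightarrow\qquad\tau\ge g/136-1,
\end{equation}
because these hypotheses imply $\nu'\le5/g$ and $(f-f')/n\ge1/2$.

\paragraph{Grassmann Graphs}
The vertices of $J_q(N,\ell)$ are the $\ell$-dimensional subspaces of $\mathbb F_q^N$, adjacent when they meet in dimension $\ell-1$. With $[i]=(q^i-1)/(q-1)$ we have $k=q[\ell][N-\ell]\le4q^{N-1}$ and
\[
p=\frac{[\ell]}{[N-\ell+1]}\le q^{2\ell-N-1},\qquad
\eta=\frac{p\,[\ell-1]}{[N-\ell+2]}\le q^{4\ell-2N-4}.
\]
The gap $g=q^{\ell-1}[N-2\ell+2]$ lies between $q^{N-\ell}$ and $2q^{N-\ell}$. So \eqref{EqGap} applies for $N\ge4\ell$.

For the upper bound, the vertices containing a fixed $(\ell-1)$-dimensional subspace form a clique $C$ with $q^{N-\ell}\le|C|\le2q^{N-\ell}$. Summing over these cliques gives $A+[\ell]I=\sum_C\one_C\one_C^T$, and $\theta_m=-[\ell]$, so $P_m\one_C=0$. The two families of maximal singular subspaces of a hyperbolic quadric in dimension $2\ell$ give a $\{0,\pm1\}$-vector $y\in\eig_m$ with $\prod_{i=0}^{\ell-1}(1+q^i)<5q^{\ell(\ell-1)/2}$ nonzero entries \cite{KMP}. For $N\ge2\ell^2$, Proposition \ref{PropFail}(b) applies with $Z=yy^T/\|y\|_2^2$, and
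\[
q^{N-\ell}/136-1\le\tau<2q^{N-\ell}.
\]

\paragraph{Hamming Graphs}
For $H(\ell,q)$ we have $g=q$, $k\le\ell q$, $p\le\ell/q$ and $\eta\le\ell^2/q^2$. So \eqref{EqGap} applies for $q\ge\ell^3$. The words with a given first letter define a cut of maximum degree $q-1$. By Proposition \ref{PropFail}(a), $q/136-1\le\tau<q$.

\paragraph{Johnson Graphs}
For $J(N,\ell)$ with $N\ge2\ell^3$ we have $g=N-2\ell+2$, $k\le\ell N$, $p\le2\ell/N$ and $\eta\le4\ell^2/N^2$, so \eqref{EqGap} applies. The sets containing a given element define a cut of maximum degree $N-\ell$. Hence $g/136-1\le\tau<N$.

\paragraph{Kneser Graphs}
For $N\ge 2\ell^3$ the graph $K(N,\ell)$ has the same eigenspaces as $J(N,\ell)$. The recovery condition of Corollary \ref{CorWalk} depends only on these, so the same lower bound holds. The vector
\[
x_j(S)=\prod_{i\le j}\big(\one_S(2i-1)-\one_S(2i)\big)
\]
lies in the $j$th eigenspace of the Johnson scheme (see \cite{VMV}), whose Kneser eigenvalue is $(-1)^j\binom{N-\ell-j}{\ell-j}$. Proposition \ref{PropFail}(c) with $x_{\ell-1}$ and $x_\ell$ gives $\tau<2^{\ell-1}N$. For fixed $\ell$, the order $n^{1/\ell}$ found in \cite{CC} is therefore optimal, although the degree has order $n$.

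\section{Proofs of Results from Section \ref{SecResults}}\label{SecProofs}

\subsection{Constructing a Signed Dual Certificate}

Following \cite{CC}, which builds on \cite{CJSC}, we take
\[
Q=R+\Psi_\alpha(W),\qquad R=\sum_i\gamma_iP_i,
\]
with $W$ symmetric. This matrix commutes with $A$, and its eigenvalues on $\eig_i$ lie within $|\alpha_i|\|W\|_2$ of $\gamma_i$. So condition 2 of Lemma \ref{LemOpt} holds if
\begin{equation}\label{EqOrder}
(|\alpha_i|+|\alpha_{i+1}|)\|W\|_2<\gamma_i-\gamma_{i+1}\qquad\text{for all }i<m.
\end{equation}
The next lemma carries out the cancellation described in the introduction.

\begin{lemma}\label{LemXi}
In the setting of Theorem \ref{ThmExplicit}, give $P$ the weight $1/\delta$, give $P'$ the weight $-1/\delta$, and give all other projections the weight $0$. Then $\xi(\alpha,d)\le\frac d\delta(\nu+\eta+\omega\sqrt\eta)$.
\end{lemma}
\begin{proof}
We start from
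\[
2(PWP-P'WP')=(P-P')W(P+P')+(P+P')W(P-P').
\]
Substituting $P-P'=\delta I+V$ and $P+P'=I-H$ gives
\[
\Psi_\alpha(W)-W=\frac{VW+WV}{2\delta}-\frac{WH+HW}{2}-\frac{VWH+HWV}{2\delta}.
\]
No term is quadratic in $V$. Let $W$ be $d$-sparse with $\|W\|_\infty\le1$. As $H$ is a projection, $\|H\be_v\|_2\le\sqrt\eta$ and $\|H\|_\infty\le\eta$. Therefore $\|VW\|_\infty\le d\nu$ and $\|WH\|_\infty\le d\eta$. Finally,
\[
|(VWH)_{uv}|\le\|V\be_u\|_2\,\|W\|_2\,\|H\be_v\|_2\le\omega d\sqrt\eta .
\]
The transposed terms obey the same bounds, and $\delta\le1$.
\end{proof}

For random edits we also need a known result on random submatrices. It is the case $r=1/2$, $\alpha=1$ of \cite[Theorem 3.1]{CD}, which refines \cite{CP,Tropp08}.

\begin{lemma}[\cite{CD}]\label{LemCD}
There is an absolute constant $c_0>0$ with the following property. Let $K\succeq0$ be an $M\times M$ matrix with unit diagonal and off-diagonal entries at most $c_0/\log M$ in magnitude. Let $\Gamma$ be a uniformly random index set of a given size at most $c_0M/(\|K\|_2\log M)$. Then $\|K_{\Gamma\Gamma}-I\|_2\le1/2$ with probability at least $1-216/M$.
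\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{ThmGeneral}}
Write $\xi=\xi(\alpha,d)$ and $\rho=\rho(\gamma)$. Let $E^*$ be $d$-sparse with support $\Omega$, and let $\pomega$ set the entries outside $\Omega$ to zero. On symmetric matrices supported in $\Omega$, with the norm $\|\cdot\|_\infty$, the operator $\pomega\Psi_\alpha$ is within $\xi<1$ of the identity. By the Neumann series there is such a matrix $W$ with
\[
\pomega\Psi_\alpha(W)=\sign(E^*)-\pomega(R),\qquad\|W\|_\infty\le\frac{1+\rho}{1-\xi}.
\]
Then $Q=\sign(E^*)$ on $\Omega$. Outside $\Omega$ the matrix $W$ vanishes, so
\[
|Q_{uv}|\le\rho+\xi\|W\|_\infty\le\frac{\rho+\xi}{1-\xi}<1 .
\]
Since $\|W\|_2\le d\|W\|_\infty$, the second hypothesis gives \eqref{EqOrder}. Lemma \ref{LemOpt} applies. \qed

\subsubsection{Proof of Theorem \ref{ThmExplicit}}
Take $\alpha$ as in Lemma \ref{LemXi}. Write $\{P,P'\}=\{P_a,P_b\}$ with $a<b$, and put $h=2d/\delta$. Let $\gamma_i$ equal $2h$, $h$, $0$, $-h$, $-2h$ for $i<a$, $i=a$, $a<i<b$, $i=b$, $i>b$, respectively. Then
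\begin{equation}\label{EqGamma}
\gamma_i-\gamma_{i+1}\ge2d(|\alpha_i|+|\alpha_{i+1}|)\qquad\text{for all }i<m.
\end{equation}
With $H_+=\sum_{i<a}P_i$ and $H_-=\sum_{i>b}P_i$, we have
\[
\sum_i\gamma_iP_i=\pm h(\delta I+V)+2h(H_+-H_-).
\]
Shift all the $\gamma_i$ by one constant to remove the multiple of $I$; this preserves \eqref{EqGamma}. Since $H_+-H_-=H(H_+-H_-)H$ has operator norm at most one, its entries are at most $\eta$ in magnitude. So $\rho\le h(\nu+2\eta)$, and Lemma \ref{LemXi} gives
\[
2\xi+\rho\le\frac d\delta\,(4\nu+6\eta+2\omega\sqrt\eta)<1 .
\]
Now add $\epsilon\theta_i$ to $\gamma_i$, with $\epsilon>0$ small. This keeps $2\xi+\rho<1$ and makes \eqref{EqGamma} strict. The inequality $2\xi+\rho<1$ is equivalent to $(1+\rho)/(1-\xi)<2$, so both hypotheses of Theorem \ref{ThmGeneral} hold. \qed

\subsubsection{Proof of Corollary \ref{CorWalk}}
Take $\delta=(f-f')/n$. Then $V$ has zero diagonal and agrees with $-2P'-H$ elsewhere, so $\nu\le2\nu'+\eta$. Also $\omega^2=1-\eta-\delta^2\le2(1-\delta)\le4p$. As $\eta\le p$,
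\[
4\nu+6\eta+2\omega\sqrt\eta\le8\nu'+10\eta+4\sqrt{p\eta}\le8\nu'+14\sqrt{p\eta},
\]
and Theorem \ref{ThmExplicit} applies. We have $\nu'\le\|P'\|_\infty=f'/n$. For the other bound, take an off-diagonal entry of
\[
(\theta'-\theta)P'=A-\theta I-\sum_{\theta_i\ne\theta,\theta'}(\theta_i-\theta)P_i,
\]
and use $|\theta_i-\theta|\le2k$ and $\|P_i\|_\infty=p_i$. \qed

\subsubsection{Proof of Corollary \ref{CorSRG}}
Here $P_1=J/n$, $\theta_2\ge0>\theta_3$ and $\theta_2+\theta_3=\lambda-\mu$. Put $g=\theta_2-\theta_3$. The Laplacian eigenvalues $k-\theta_2$ and $k-\theta_3$ lie in $[0,n]$. Hence $g\le n$, and $b=(2k-\theta_2-\theta_3)/(2n)$ lies in $[0,1]$. The spectral decomposition of $A$ gives
\[
P_2-P_3=-\frac{\lambda-\mu}{g}\,I+\frac2g\,(A-bJ).
\]
Take $\delta=|\lambda-\mu|/g\le1$, and order $\{P,P'\}=\{P_2,P_3\}$ so that $V=\pm\frac2g(A-bJ)$. Then $\nu\le2/g$ and $\eta=1/n\le1/g$. Since $\omega\le\nu\sqrt n$, also $\omega\sqrt\eta\le2/g$. Thus $4\nu+6\eta+2\omega\sqrt\eta\le18/g$, and Theorem \ref{ThmExplicit} applies. \qed

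\subsubsection{Proof of Theorem \ref{ThmRandom}}
We take $\alpha=\one$, so that $\Psi=\Psi_\one$ is an orthogonal projection in the Frobenius inner product. The certificate is a least-squares one, as in \cite{CP}. The signs of the edits are fixed by $A$, and we center them by enlarging the support, a variant of the derandomization in \cite{CLMW}.

Put $D=\pi n+\log n$. The hypothesis implies $\pi\log n\le cm^{-6}$ and $\nu_0^2\log^2n\le cm^{-6}$. Constants in $O(\cdot)$ below are absolute, and $c$ is chosen small relative to them.

\emph{The Gram matrix.} For a pair $e=\{u,v\}$ of distinct vertices, let $B_e=\be_u\be_v^T+\be_v\be_u^T$. For a position $e'=\{x,y\}$, where $x=y$ is allowed, let
\[
K_{e'e}=\Psi(B_e)_{xy}=\sum_i\big[(P_i)_{xu}(P_i)_{yv}+(P_i)_{xv}(P_i)_{yu}\big].
\]
On pairs of distinct vertices, $K$ is the Gram matrix of the matrices $\Psi(B_e)/\sqrt2$, so $0\preceq K\preceq I$. Its diagonal satisfies $K_{ee}\ge\sum_ip_i^2\ge1/m$. If $e'\ne e$, each product above has an off-diagonal factor, and its other factor is at most $p_i$ in magnitude. Hence $|K_{e'e}|\le2\nu_0$. Finally, $K_{e'e}=2\Psi(F)_{uv}$ for $F=\frac12(\be_x\be_y^T+\be_y\be_x^T)$, so $\sum_eK_{e'e}^2\le2\|F\|_F^2\le2$.

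\emph{The support.} Include each pair in a set $\Gamma$ independently with probability $5\pi$. With probability $1-O(1/n)$ the following hold:
\begin{enumerate}
\item[(i)] every vertex lies in $O(D)$ pairs of $\Gamma$;
\item[(ii)] $\sum_{e\in\Gamma\setminus\{e'\}}K_{e'e}^2=O(\pi+\nu_0^2\log n)$ for every position $e'$;
\item[(iii)] $K_{\Gamma\Gamma}\succeq I/(2m)$.
\end{enumerate}
The first two follow from Chernoff's inequality and a union bound. In (ii), the summands are at most $4\nu_0^2$ and the mean is at most $10\pi$. For (iii), rescale $K$ to have unit diagonal. The result has norm at most $m$ and off-diagonal entries at most $2m\nu_0$ in magnitude. Given its size, $\Gamma$ is uniform, and Lemma \ref{LemCD} applies to every size $O(nD)$ permitted by (i).

Fix $\Gamma$ satisfying (i)--(iii). For $e\in\Gamma$, let the variables $\zeta_e$ be independent, equal to $1$ with probability $1/5$ and to $-1/4$ otherwise. They have mean zero. Averaged over the original choice of $\Gamma$, the set $\Omega=\{e\in\Gamma:\zeta_e=1\}$ has the law of the set of edited pairs. An edit at $e$ has sign $\sigma_e=1-2A_e$.

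\emph{The certificate.} Let $h=1/(4m^2\nu_0)$ and $\gamma_i=h(\sum_jjp_j-i)$. Then $R$ has zero diagonal and $\|R\|_\infty\le hm^2\nu_0=1/4$. Define
\[
z_e=\zeta_e(\sigma_e-R_e),\qquad w=K_{\Gamma\Gamma}^{-1}z,\qquad W=\sum_{e\in\Gamma}w_eB_e,\qquad Q=R+\Psi(W).
\]
The $z_e$ are independent, have mean zero and are bounded by $5/4$. On $\Gamma$ we have $Q_e=R_e+z_e$. This equals $\sigma_e$ on $\Omega$, and is at most $\frac14+\frac5{16}$ in magnitude on $\Gamma\setminus\Omega$. At any other position, $\Psi(W)_{e'}=K_{e'\Gamma}K_{\Gamma\Gamma}^{-1}z$. By (ii), (iii) and Hoeffding's inequality, with probability $1-O(1/n)$ all these entries are
\[
O\Big(m\sqrt{(\pi+\nu_0^2\log n)\log n}\Big)=O(\sqrt c).
\]
So condition 1 of Lemma \ref{LemOpt} holds.

\emph{The ordering.} Write $W=\sum_{e\in\Gamma}z_eM_e$ with $M_e=\sum_{e'\in\Gamma}(K_{\Gamma\Gamma}^{-1})_{e'e}B_{e'}$. For $x\in\R^n$, (iii) and (i) give
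\[
\sum_{e\in\Gamma}\|M_ex\|_2^2\le4m^2\sum_{e\in\Gamma}\|B_ex\|_2^2=4m^2\sum_{\{u,v\}\in\Gamma}(x_u^2+x_v^2)=O(m^2D)\|x\|_2^2 .
\]
We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp12}. For independent, mean-zero, symmetric $n\times n$ matrices with $X_e^2\preceq Y_e^2$ and $Y_e$ fixed, it gives $\Pr(\|\sum X_e\|_2\ge r)\le2n\exp(-r^2/(8\|\sum Y_e^2\|_2))$. Take $X_e=z_eM_e$ and $Y_e=\frac54M_e$. With probability $1-O(1/n)$,
\[
\|W\|_2=O(m\sqrt{D\log n})=O(\sqrt c\,h).
\]
This is less than $h/2$ for small $c$. Hence \eqref{EqOrder} holds and Lemma \ref{LemOpt} applies.

For a strongly regular graph and $\{i,j\}=\{2,3\}$, we have $(\theta_i-\theta_j)P_i=A-\theta_jI-\frac{k-\theta_j}{n}J$. The off-diagonal entries on the right lie in $[-1,1]$. Together with $\theta_2-\theta_3\le n$, this gives $\nu_0\le1/(\theta_2-\theta_3)$. \qed

\subsubsection{Proof of Proposition \ref{PropPositive}}
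As $\xi$ is nondecreasing in $d$, we may assume $d\le k_0$. Fix a vertex $u$. Testing with $W=\be_u\be_u^T$ gives $\sum_i\alpha_ip_i\ge\sum_i\alpha_ip_i^2>1/2$.

In each nonempty sphere $S$ of positive radius around $u$, choose $\lfloor|S|/d\rfloor\ge|S|/(2d)$ disjoint subsets of size $d$. Let $W=\sum_C\one_C\one_C^T$, summed over all chosen subsets. This matrix is $d$-sparse and $W_{uu}=0$. Row $u$ of $P_i$ is constant on each sphere, so
\[
(P_iWP_i)_{uu}\ge\frac d2\sum_{x\ne u}(P_i)_{ux}^2=\frac d2\,p_i(1-p_i)\ge\frac{d\kappa}{2n}\,p_i .
\]
Summing with the nonnegative weights $\alpha_i$ gives $1/2>\xi(\alpha,d)\ge d\kappa/(4n)$. \qed

\subsubsection{Proof of Proposition \ref{PropFail}}
When all edits are deletions, comparing edge counts shows that $\ged$ equals their number.

(a) Let $S$ be the diagonal matrix with entries $+1$ on one side of the cut and $-1$ on the other. Then $A'=\frac12(A+SAS)\in\SH(\G)$.

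(b) Let $X=A+\epsilon(|C|Z-\one_C\one_C^T)$. It has the same trace as $A$, and it preserves $\eig_m$ and $\eig_m^\perp$. Compared with $A$, no eigenvalue on $\eig_m$ has decreased and none on $\eig_m^\perp$ has increased. For small $\epsilon>0$ the former remain below the latter. So the spectrum of $X$ is majorized by that of $A$, and $X$ is feasible. Its cost satisfies
\[
\|A+E^*-X\|_1\le(1-\epsilon)|C|(|C|-1)+\epsilon|C|+\epsilon|C|\,\|Z\|_1<|C|(|C|-1)=\|E^*\|_1 .
\]

(c) Normalize $x$ and $y$, let their eigenvalues be $\theta_x>\theta_y+1$, and put $T=yy^T-xx^T$. The matrix $A+(\theta_x-\theta_y)T$ has the same spectrum as $A$. So $A+\epsilon T$ is feasible for small $\epsilon>0$. Let $\sigma=J-2A$, and let $E^*$ edit exactly the pairs $u\ne v$ with $\sigma_{uv}T_{uv}>0$. These pairs lie inside $\mathrm{supp}(x)\cup\mathrm{supp}(y)$. For small $\epsilon$,
\[
\|E^*-\epsilon T\|_1=\|E^*\|_1-\epsilon\sum_{u\ne v}\sigma_{uv}T_{uv}+\epsilon\sum_u|T_{uu}| .
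\]
Since $\tr T=0$ and $T\one=0$, the first sum is $2(\theta_x-\theta_y)>2$. The second is at most $2$. Thus $E^*$ is not recovered. \qed

\subsubsection{Proof of Proposition \ref{PropHadamard}}
We use the familiar fact that negating the diagonal of a skew-Hadamard matrix gives another Hadamard matrix; see \cite{OW} for such trades. Let $M=4^j$. Repeating the doubling $F\mapsto\left(\begin{smallmatrix}F&F\\-F^T&F^T\end{smallmatrix}\right)$ from $F=(1)$ gives a Hadamard matrix $F_0$ of order $M$ with $F_0+F_0^T=2I$. Then $F_0-2I=-F_0^T$ is Hadamard too.

The matrix $S_0=(2I_4-J_4)^{\otimes j}$ is symmetric and Hadamard, with unit diagonal and row sums $(-2)^j$. Let $Y=2I_2-J_2$. For a Hadamard matrix $F$ of order $M$, define
\[
S(F)=\begin{pmatrix}S_0\otimes J_2&F\otimes Y\\F^T\otimes Y&S_0\otimes J_2\end{pmatrix}.
\]
This is a symmetric $\pm1$ matrix of order $n=4M$, with unit diagonal and row sums $2(-2)^j$. Since $J_2Y=0$ and $J_2^2+Y^2=4I_2$, we have $S(F)^2=nI$. So $A(F)=\frac12(J-S(F))$ is an adjacency matrix with
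\[
A(F)^2=MI+\big(M-(-2)^j\big)J .
\]
Its graph is strongly regular with $\lambda=\mu>0$ and $\theta_2=-\theta_3=\sqrt n/2$. The parameters, and hence the spectrum, do not depend on $F$.

The matrices $A=A(F_0)$ and $A'=A(F_0-2I)$ differ in exactly two entries of each row. As $A'\in\SH(\G)$, the value of \eqref{P} is zero, and the $2$-sparse edit matrix $A'-A$ is not recovered. \qed

\section{Discussion}

Negative weights remove the term that limited earlier guarantees to $n/\kappa$ edits per vertex, and for several classical families the resulting bounds have the correct order. Some questions remain open. For $GQ(q,q^2)$, the order $q^2$ is optimal for arbitrary sparse perturbations. The signs of true edits are dictated by the graph, however, and $\tau$ may be larger. For strongly regular graphs we have shown that $|\lambda-\mu|$ is the right scale in examples where it is zero and in examples where it is comparable to $\theta_2-\theta_3$. We do not have matching examples in between. Finally, we do not know whether the logarithm in Theorem \ref{ThmRandom} can be removed, which would allow a constant fraction of all pairs of a Paley graph to be edited.

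\end{document}
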